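# Distributed Model-Based Diffusion: A Sharp Condition-Number Threshold for Convergence at Positive Noise

Claude

*Autonomous unpublished manuscript*

*In Distributed Model-Based Diffusion (DMBD), each of $M$ agents samples its own variables while its peers stay fixed. A recent analysis bounds the error by a contracting term plus a noise floor. We determine when this guarantee can be strengthened to convergence for smooth, strongly convex objectives, with noise levels that tend to a positive limit. For infinite-sample DMBD with unrestricted block sizes, the threshold is the condition number $(\sqrt M+1)/(\sqrt M-1)$. Below it, DMBD with a fixed step size converges under every bounded delay. Above it, and with large enough blocks, DMBD can approximately follow any prescribed smooth vector field on a ball, and can cycle forever. This happens with no delay, arbitrarily small steps, and arbitrarily weak coupling. We also show that, with two agents, the worst-case excess cost at a rest point grows linearly with the condition number. The centralized bound does not depend on it.*

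## 1 Introduction

Sampling the joint trajectory of a robot team becomes difficult as the team grows. Distributed Model-Based Diffusion (DMBD) [1,2] therefore has each agent run Model-Based Diffusion (MBD) [3] on its own block of variables, with its peers frozen.

Golembeski et al. [1] bound the error of DMBD by a contracting term plus a noise floor, under weak coupling and bounded delay. Their bound does not say what happens at the floor. One might expect the iterates to settle at a slightly biased point, at least for convex objectives.

We show that this expectation fails, and we locate the failure exactly. Our objectives are smooth and strongly convex with condition number $\kappa$. Noise levels stay bounded away from zero, and updates use infinitely many samples unless stated otherwise. For $M\ge2$ agents, define

$$\kappa_M:=\frac{\sqrt M+1}{\sqrt M-1}.$$

Our contributions are:

- **Contraction for $\kappa<\kappa_M$**, for all block sizes and bounded delays. The iterates converge if the noise level does and the steps are bounded below (Theorem 3.3).
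- **Prescribed dynamics for every $\kappa>\kappa_M$**, when the blocks are large. With no delay and arbitrarily weak coupling, DMBD can follow any smooth vector field on a ball to any accuracy (Theorem 5.1). Any fixed number $n_s\ge2$ of samples gives the same orbit from the minimizer, in the limit of small steps and large blocks (Theorem 5.2).
- **Instability for given block sizes.** The minimizer can be an unstable rest point above a threshold that approaches $\kappa_M$ exponentially fast in the block size (Theorem 5.3).
- **The height of the floor.** At temperature $\lambda$ and dimension $d$, the worst excess cost at a two-agent rest point has order $\kappa\lambda d$ for $\kappa\ge5$. For centralized MBD it is at most $\lambda d$ (Theorem 5.4).

The main construction rests on one observation. A high-dimensional sample lies far from its mean, whereas a frozen peer sits exactly at its mean. A shared objective can thus detect which agent is sampling and present each agent with a different cost.

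## 2 Background and Related Work

The agents minimize $J(x)$, where $x=(x_1,\dots,x_M)$, $x_m\in\mathbb R^{d_m}$ and $d=\sum_m d_m$. We write $x_{-m}$ for the other blocks, $x^\star$ for the minimizer, $|\cdot|$ for the Euclidean norm, and $\|x\|_\infty=\max_m|x_m|$.

**2.1 Single-Agent Model-Based Diffusion.** MBD [3] draws $n_s$ samples from $\mathcal N(x,\sigma^2I)$, weights them by $e^{-J/\lambda}$, and moves toward their weighted mean. With infinitely many samples, this is gradient descent on a smoothed objective. Yi et al. [4] use this view to prove global guarantees for a class of nonconvex problems.

**2.2 Related Methods.** It is classical that maximum-norm contractions tolerate delays [5,6]. Sec. 3 combines that argument with a standard coupling of Langevin diffusions.

Block minimization can fail to converge on nonconvex objectives [7] and on convex objectives with many minimizers [8]. Our objectives are strongly convex. For smooth objectives of this kind, coordinate ascent variational inference converges at every condition number [9,10]. That method averages over the peers' distributions, where DMBD substitutes their means.

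Placing arbitrary dynamics on an attracting invariant set is an idea of Smale [11]. Andrade et al. [12] show that learning in matrix games can approximate arbitrary dynamics. Our setting allows only one shared objective with prescribed curvature bounds. We know of no earlier convergence threshold of this kind for DMBD.

**2.3 Distributed Model-Based Diffusion.** We index steps forward by $t$. Let $T_m^{(t)}(x)$ be the mean of the density

$$\pi(y)\propto\exp\left(-\frac{J(y,x_{-m})}{\lambda}-\frac{|y-x_m|^2}{2\sigma_t^2}\right).\tag{1}$$

Agent $m$ holds an estimate $\hat x_m^{(t)}$ of the joint state and updates

$$x_m^{(t+1)}=x_m^{(t)}+\eta_t\left(T_m^{(t)}(\hat x_m^{(t)})+\zeta_m^{(t)}-x_m^{(t)}\right).\tag{2}$$

Here $\zeta_m^{(t)}$ is the error of the weighted sample mean. This is [1, Eqs. (8)–(9)] with the step size rescaled so that the original MBD step is $\eta_t=1$.

The weak coupling hypothesis of [1] concerns the best responses $B_m(x_{-m})=\arg\min_yJ(y,x_{-m})$. It requires

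$$|B_m(x_{-m})-x_m^\star|\le\sum_{j\ne m}C_{mj}|x_j-x_j^\star|\quad\text{for all }x.\tag{3}$$

The bound in [1] contracts when the entries of $C$ are small enough.

## 3 Convergence Analysis

This section proves contraction below the threshold. We fix the setting, bound one step, and then account for delay.

**3.1 Assumptions and Definitions.**

**Assumption 1** (Curvature)**.** *$J$ is $a$-strongly convex and $\beta$-smooth, with $\kappa=\beta/a$.*

Scaling $J$ and $\lambda$ together leaves DMBD unchanged. We therefore take $a=1-r$ and $\beta=1+r$, where $r=(\kappa-1)/(\kappa+1)$. Asm. 1 then says that

$$J(x)=\tfrac12|x|^2+P(x),\qquad\nabla P\text{ is }r\text{-Lipschitz}.$$

Call this class $\mathcal F_r$. The condition $\kappa<\kappa_M$ is equivalent to $r\sqrt M<1$.

**Assumption 2** (Schedules)**.** *The temperature $\lambda>0$ is fixed, $0<\underline\sigma\le\sigma_t\le\bar\sigma$, and $0<\eta_t\le1$.*

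This includes the finite geometric noise schedules of [1]. Define

$$s_t=\frac{\lambda}{\sigma_t^2},\qquad h_t=\frac{\eta_t}{1+s_t},\qquad w_t^2=\frac{\lambda}{1+s_t},$$

and let $\underline w$ be the value of $w_t$ at $\underline\sigma$. We drop $t$ when discussing a single step.

**Assumption 3** (Latency)**.** *In $\hat x_m^{(t)}$, block $m$ is current and every other block is at most $\tau$ steps old.*

**Definition 1** (Exact DMBD)**.** *DMBD is exact if $\zeta=0$. A rest point at noise level $\sigma$ is a solution of $T(x)=x$.*

**Lemma 3.1** (Sampling moments)**.** *Let $J\in\mathcal F_r$ and $Y\sim\pi$. Then*

$$(1+s)(T_m(x)-x_m)=-x_m-\mathbb E\,\nabla_mP(Y,x_{-m}).\tag{4}$$

*Every 1-Lipschitz function of $Y$ has variance at most $w^2/(1-r)$. Every coordinate of $Y$ has variance at least $w^2/2$.*

*Proof.* Write $\pi\propto e^{-U/\lambda}$, with $U(y)=J(y,x_{-m})+\frac s2|y-x_m|^2$. The curvature of $U$ lies between $1+s-r$ and $1+s+r$. Eq. (4) is the identity $\mathbb E\nabla U=0$. The upper variance bound is the Poincaré inequality for strongly log-concave densities [13], with constant $\lambda/(1+s-r)$.

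Integration by parts gives $\mathbb E[(Y_i-\mathbb EY_i)\partial_iU]=\lambda$ and $\mathbb E(\partial_iU)^2\le\lambda(1+s+r)$. Cauchy–Schwarz gives the lower bound. □

**3.2 Proving Stepwise Contraction.**

**Lemma 3.2** (Stepwise contraction)**.** *If $J\in\mathcal F_r$ and $r\sqrt M<1$, then*

$$\|T(x)-T(x')\|_\infty\le\frac{s+r\sqrt M}{1+s}\,\|x-x'\|_\infty.$$

*Proof.* Let $\ell=\|x-x'\|_\infty>0$. Run the diffusion $dY=-\nabla U(Y)\,d\vartheta+\sqrt{2\lambda}\,dW$ and its counterpart $Y'$ for $x'$, with the same starting point and Brownian motion. Their difference satisfies

$$\dot\Delta=-(1+s)\Delta+s(x_m-x_m')-\left[\nabla_mP(Y,x_{-m})-\nabla_mP(Y',x'_{-m})\right].$$

While $|\Delta|\le\ell$, the bracket has norm at most $r\sqrt M\ell$. Variation of constants then gives $|\Delta|\le\ell(s+r\sqrt M)/(1+s)<\ell$, so this bound holds at all times. By strong convexity, the means of $Y$ and $Y'$ converge to $T_m(x)$ and $T_m(x')$. □

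For $M=1$ the hypothesis always holds. Exact centralized MBD therefore contracts at every condition number.

**3.3 Bounding the Error under Delay.**

**Theorem 3.3** (Contraction below the threshold)**.** *Suppose Asms. 1–3 hold, $\kappa<\kappa_M$, and $\inf_t\eta_t>0$. Let $\rho=1-(1-r\sqrt M)\inf_th_t$. Then*

$$\|x^{(N)}-x^\star\|_\infty\le\rho^{N/(\tau+1)}\|x^{(0)}-x^\star\|_\infty+\frac{E}{1-r\sqrt M},\tag{5}$$

$$E=\max_{t<N,\;m}\left(\frac{r\,w_t\sqrt{d_m}}{(1-r)^{3/2}}+(1+s_t)|\zeta_m^{(t)}|\right).$$

*If DMBD is exact and $\sigma_t\to\sigma_\infty$, the iterates converge to the unique rest point at $\sigma_\infty$.*

*Proof.* Fix a point $z$. Let $W_t$ be the largest value of $\|x^{(i)}-z\|_\infty$ over $\max(0,t-\tau)\le i\le t$. Eq. (2) and Lemma 3.2 give

$$\|x^{(t+1)}-z\|_\infty\le\big(1-h_t(1-r\sqrt M)\big)W_t+h_te_t,\tag{6}$$

where $e_t=(1+s_t)\|T^{(t)}(z)-z+\zeta^{(t)}\|_\infty$.

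Translate so that $x^\star=0$, which gives $\nabla P(0)=0$. Lemma 3.1 yields

$$(1+s)|T_m(0)|\le r\,\mathbb E|Y|\le r|T_m(0)|+rw\sqrt{d_m/(1-r)}.$$

Thus $e_t\le E$ for $z=0$, and induction on Eq. (6) proves Eq. (5).

By Lemma 3.2, there is exactly one rest point $z$ at $\sigma_\infty$. For this $z$, continuity in $\sigma$ gives $e_t\to0$. Eq. (6) shows that $\Lambda=\limsup_t\|x^{(t)}-z\|_\infty$ is finite and satisfies $\Lambda\le\rho\Lambda$. Hence $\Lambda=0$. □

## 4 Counterexample Design

Now suppose $M^{-1/2}<r<1$, and fix a smooth field $f:\mathbb R^k\to\mathbb R^k$. We first give each agent a private cost, then hide these costs in one shared objective.

Each block has $k$ position coordinates and $D$ auxiliary coordinates. We write

$$x_m=(Rp_m,\,Lq_m),\qquad L=\underline w\sqrt D/8,\qquad R=cL.$$

Let $\bar p$ be the average position and $\bar p_{-m}$ the average over the peers of $m$. We choose four parameters in order: $A$ large, $c$ small, $\varepsilon$ small, and $D$ large. Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

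**4.1 Private Costs.** Let $v=(1,\dots,1)/\sqrt M\in\mathbb R^M$. Let $S_m$ be the reflection in the hyperplane orthogonal to $e_m+v$, so that $S_me_m=-v$. Define

$$Q_m(p)=\frac1{2\sqrt M}\sum_{i,j}(S_m)_{ij}\langle p_i,p_j\rangle.$$

Then

$$\|\nabla^2Q_m\|=M^{-1/2},\qquad\nabla_mQ_m=-\bar p.\tag{7}$$

This is where the threshold enters. A perturbation of curvature $M^{-1/2}$ cancels agent $m$'s restoring force whenever all positions agree. A small further term can then steer the team.

With the cutoff $\omega(p)=\varphi(A^{-1}\ln|p|)$ and $\omega(0)=1$, set

$$H_m(p)=\omega(p)\left[Q_m(p)-\varepsilon\langle p_m,f(\bar p_{-m})\rangle\right].$$

**4.2 The Shared Objective.** Define the gates

$$\chi_m(q)=\big(1-\varphi(|q_m|/2)\big)\prod_{j\ne m}\varphi(|q_j|).$$

At most one gate is nonzero at any point. Gate $m$ vanishes if $|q_m|\le2$. It equals $1$ if $|q_m|\ge4$ and $|q_j|\le1$ for all $j\ne m$. The objective is

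$$J(x)=\tfrac12|x|^2+P(x),\qquad P(x)=R^2\sum_m\chi_m(q)H_m(p).\tag{8}$$

**Lemma 4.1** (Admissibility)**.** *There are $A$ and $\varepsilon_0>0$ such that the following holds for all small $c$, uniformly in $\varepsilon\le\varepsilon_0$ and $D$. The objective (8) is smooth, belongs to $\mathcal F_r$, has minimizer $0$, and satisfies Eq. (3) with $C_{mj}=O(c)$.*

*Proof.* We have $|\nabla\omega|=O(1/(A|p|))$ and $\|\nabla^2\omega\|=O(1/(A|p|^2))$. Hence $\|\nabla^2(\omega Q_m)\|\le M^{-1/2}+O(1/A)$. Choose $A$ so that this bound is below $r$ and $e^A>7\sqrt M/(1-r)$.

The cutoff has compact support. We can therefore choose $r'<r$ and $\varepsilon_0\le1/(1+|f(0)|)$ with $\|\nabla^2H_m\|\le r'$ for all $\varepsilon\le\varepsilon_0$. Both $H_m$ and $\nabla H_m$ are bounded uniformly in $\varepsilon$. The gates have gradients and Hessians bounded independently of $D$.

In the $x$ coordinates, the position block of $\nabla^2P$ has norm at most $r'$. The mixed block is $O(c)$ and the auxiliary block is $O(c^2)$. Thus $J\in\mathcal F_r$ for small $c$.

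Finally, $P$ vanishes on $|x|\le2L$, and $|\nabla P|=O(cL)$ everywhere. So $x^\star=0$ and $|\nabla P(x)|\le O(c)|x|$. A best response $y$ satisfies

$$|y|=|\nabla_mP(y,x_{-m})|\le O(c)\Big(|y|+\sum_{j\ne m}|x_j|\Big),$$

which gives Eq. (3). □

**4.3 One Step of the Algorithm.** In the next lemma, $o(1)$ tends to zero as $D\to\infty$, uniformly in the state and schedule. Put $\gamma_t=\eta_t/(1+s_t-1/M)$.

**Lemma 4.2** (One step)**.** *Run exact DMBD on (8) under Asm. 2, without delay. For small $c$ and large $D$,*

$$|q_m^+|\le(1-h_t)|q_m|+h_t/2,\qquad|p_m^+-p_m|\le Kh_t(|p|+\varepsilon),\tag{9}$$

*where $K$ depends only on $r$ and $f$. If $|q_j|\le1$ and $|p_j|\le2$ for all $j$, then*

$$p_m^+=p_m+\gamma_t\big(\bar p-p_m+\varepsilon f(\bar p_{-m})+o(1)\big).\tag{10}$$

*Proof.* The auxiliary part of $\nabla P$ is $O(c^2L)$, which is at most $L/2$ for small $c$. Eq. (4) then gives the first bound.

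Write $Y=(R\tilde p_m,L\tilde q_m)$ and $p_m'=\mathbb E\tilde p_m$. Lemma 3.1 gives $\mathbb E|\tilde p_m-p_m'|=o(1)$ and

$$(1+s)(p_m'-p_m)=-p_m-\mathbb E\sum_j\chi_j(\tilde q_m,q_{-m})\,\nabla_mH_j(\tilde p_m,p_{-m}).\tag{11}$$

Since $|\nabla H_j(p)|\le r|p|+\varepsilon|f(0)|$, the right side has norm at most $2|p|+r|p_m'-p_m|+\varepsilon|f(0)|+o(1)$. For large $D$, therefore,

$$(1+s)|p_m'-p_m|\le\frac{2|p|+\varepsilon(|f(0)|+1)}{1-r}.\tag{12}$$

This proves the second bound.

Now assume $|q_j|\le1$ and $|p_j|\le2$ for all $j$. Only gate $m$ can be nonzero in Eq. (11). Lemma 3.1 gives

$$\mathbb E|\tilde q_m|^2\ge\frac{Dw^2}{2L^2}\ge32,\qquad\operatorname{Var}|\tilde q_m|=O(1/D).$$

By Chebyshev's inequality, gate $m$ equals $1$ with probability $1-o(1)$. Since $\nabla H_m$ is bounded and Lipschitz, the expectation in Eq. (11) is $\nabla_mH_m(p_m',p_{-m})+o(1)$.

Eq. (12) gives $|(p_m',p_{-m})|<e^A$, so $\omega=1$ near this point. By Eq. (7),

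$$\nabla_mH_m(p_m',p_{-m})=-\bar p-\frac{p_m'-p_m}{M}-\varepsilon f(\bar p_{-m}).$$

Substitution into Eq. (11) proves Eq. (10). □

## 5 Results

We first show that the threshold in Theorem 3.3 cannot be raised. We then treat finite samples, given block sizes, and the height of the floor.

**5.1 Prescribed Dynamics.**

**Theorem 5.1** (Prescribed dynamics above the threshold)**.** *Fix $M\ge2$, $\kappa>\kappa_M$, the constants $\lambda,\underline\sigma,\bar\sigma$, a smooth field $f$ on $\mathbb R^k$, and $\delta\in(0,1)$. There are $c>0$ and $\varepsilon\in(0,\delta]$ such that, for all large $D$, the objective (8) has the following properties.*

1. *It satisfies Asm. 1, and it satisfies Eq. (3) with $C_{mj}\le\delta$.*
2. *Run exact DMBD without delay, with any schedules obeying Asm. 2, from $x^{(0)}\sim\mathcal N(0,\sigma_0^2I)$. Let $t_0$ be the first time, if any, with $\sum_{t<t_0}h_t\ge\ln(32\bar\sigma/\underline w)$. With probability at least $1-\delta$, the average position $u=\bar p$ satisfies $|u^{(t_0)}|\le\delta$ and*

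$$u^{(t+1)}=u^{(t)}+\varepsilon\gamma_t\big(f(u^{(t)})+e^{(t)}\big),\qquad|e^{(t)}|\le\delta,\tag{13}$$

*for all $t\ge t_0$ until $u$ first leaves the unit ball.*

The initialization is that of [1, Alg. 1]. The motion has scale $R=c\,\underline w\sqrt D/8$, which grows with the block size at the same rate as the floor in Eq. (5).

*Proof.* Lemma 4.1 gives the first property for small $c$. Below, constants in $O(\varepsilon)$ do not depend on $\varepsilon$, $D$ or the schedules.

*Transient.* With probability tending to $1$ as $D\to\infty$, we have $|p^{(0)}|\le\varepsilon$ and $|q_m^{(0)}|\le16\bar\sigma/\underline w$ for all $m$. Work on this event. Eq. (9) gives

$$|q_m^{(t)}|\le e^{-\sum_{i<t}h_i}|q_m^{(0)}|+\tfrac12\le1\qquad(t\ge t_0).$$

It also shows that $|p|+\varepsilon$ grows by a factor of at most $1+K\sqrt Mh_t$ per step. Since $\sum_{t<t_0}h_t\le\ln(32\bar\sigma/\underline w)+1$, we obtain $|p^{(t_0)}|=O(\varepsilon)$.

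*Agreement.* Put $\mu=\min(1,2\lambda/\bar\sigma^2)$. Because $M\ge2$, we have $\gamma_t\le2/(1+\mu)$, and so $|1-\gamma_t|\le1-\mu\gamma_t$. Whenever Eq. (10) applies, subtracting its average over $m$ gives, for large $D$,

$$|p_m^+-\bar p^+|\le(1-\mu\gamma_t)|p_m-\bar p|+\gamma_t\,O(\varepsilon).$$

This preserves a bound $|p_m-\bar p|\le K'\varepsilon$, for a constant $K'$ large enough to cover time $t_0$. Choose $\varepsilon\le1/K'$. Then $|u|\le1$ implies $|p_m|\le2$, so by induction Eq. (10) applies until $u$ leaves the unit ball.

*Drift.* Averaging Eq. (10) gives Eq. (13) with $|e^{(t)}|\le O(\varepsilon)+o(1)/\varepsilon$, since $f$ is Lipschitz on bounded sets. Take $\varepsilon$ small and then $D$ large. □

**Corollary 5.1.1** (Failure of convergence)**.** *For every $\kappa>\kappa_M$, the objective in Theorem 5.1 can be chosen so that, with probability at least $1-\delta$, the iterates fail to converge whenever $\sum_t\eta_t=\infty$. There are arbitrarily late times $t,t'$ with $\|x^{(t)}-x^{(t')}\|_\infty\ge R/8$.*

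*Proof.* We may assume that $\delta$ is small. Take $k=2$, fix $|u_0|=1/4$, and put $z=4(u-u_0)$. Let $f(u)=(1-|z|^2)z+z^\perp$, where $z^\perp$ is $z$ rotated by a right angle.

The annulus $1/2\le|z|\le3/2$ lies within $|u|<1$ and contains $z^{(t_0)}$. Set $\alpha_t=4\varepsilon\gamma_t\le8\delta$. On the annulus, Eq. (13) changes $|z|$ by $\alpha_t((1-|z|^2)|z|+O(\delta))$ and advances the angle by $\alpha_t(1+O(\delta))$.

The annulus is therefore invariant, and $z$ circles it forever in small steps. At arbitrarily late pairs of times, $z$ differs by at least $1/2$, and hence $u$ by at least $1/8$. □

These objectives satisfy the cost assumptions of [1], with $C$ as small as desired. Contraction to a floor thus cannot be strengthened to convergence under those assumptions.

**5.2 Finite Samples.** Approximating the exact update in a large block may take very many samples. The prescribed orbit does not require this.

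**Theorem 5.2** (Any fixed sample size)**.** *Use the objective of Theorem 5.1 and fix $n_s\ge2$. Run sampled DMBD without delay from $x^{(0)}=0$. Use a constant step $\eta$ and $\sigma_t=\sigma(\eta t/R)$, where $\sigma(\cdot)$ is continuous with values in $[\underline\sigma,\bar\sigma]$.*

*Let $b=\varepsilon c\,\underline w/8$, and let $\mu_{n_s}>0$ be the expected maximum of $n_s$ independent standard Gaussians. Suppose the solution of*

$$\dot u=\frac{\sigma b\,\mu_{n_s}}{\sqrt{b^2|f(u)|^2+\sigma^2/2}}\;f(u),\qquad u(0)=0,\tag{14}$$

*stays in the open unit ball on $[0,\Theta]$. Then, for every $\delta'>0$,*

$$\lim_{D\to\infty}\limsup_{\eta\to0}\;\mathbb P\Big(\max_{t\le\Theta R/\eta}\big|\bar p^{(t)}-u(\eta t/R)\big|>\delta'\Big)=0.$$

The scalar factor in Eq. (14) is positive, so the path is a reparametrized orbit of $f$.

*Proof.* Fix $D$. Let $F_m(x,\sigma)$ be the expected displacement from $x_m$ to the weighted sample mean. It is bounded, continuous, and locally Lipschitz in $x$, and the displacement has bounded variance. By Doob's and Grönwall's inequalities, as $\eta\to0$ the iterates converge in probability to the solution of $\dot x=RF(x,\sigma)$, uniformly on $[0,\Theta]$. This is the usual ODE method [14].

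The objective is invariant under permutations of the agents and under each map $q_m\mapsto-q_m$. The solution from $0$ therefore has $q=0$ and $p_1=\dots=p_M=u$. Its velocity $\dot u$ is the position part of $F_m$.

At such a state with $|u|\le1$, write a sample as $x_m+\sigma(Z,Z')$, with $Z\in\mathbb R^k$ and $Z'\in\mathbb R^D$. With probability tending to $1$ as $D\to\infty$, all $n_s$ samples have $\chi_m=\omega=1$. By Eq. (7) and $\varepsilon R=b\sqrt D$, their costs are then, up to a common constant,

$$-\sigma\sqrt D\left(b\langle f(u),Z\rangle-\frac\sigma2\,\frac{|Z'|^2-D}{\sqrt D}\right)+O(|Z|^2).$$

Jointly with $Z$, the expression in parentheses converges in law to $V=b\langle f(u),Z\rangle-\sigma\xi/\sqrt2$, where $\xi$ is an independent standard Gaussian. Ties have probability zero, so the weights concentrate on the sample with the largest $V$. We have

$$\operatorname{Var}V=b^2|f(u)|^2+\sigma^2/2,\qquad\mathbb E[Z\mid V]=\frac{b\,f(u)\,V}{\operatorname{Var}V}.$$

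The expected value of $\sigma Z$ for the selected sample is thus the right side of Eq. (14). This order-statistics calculation is standard for evolution strategies [15].

The position displacement is dominated by $\bar\sigma\max_i|Z_i|$, so its expectation converges. The same argument applies along any convergent sequence of pairs $(u,\sigma)$, so the convergence is uniform. Grönwall's inequality completes the proof. □

**5.3 Blocks of a Given Size.** Theorem 5.1 does not specify how large the blocks must be. For instability of the minimizer, a different construction gives explicit sizes.

We use Wells's extension theorem [16,17]. Let values $P(x)$ and vectors $G(x)$ be given on a subset of $\mathbb R^d$. They extend to a function with $r$-Lipschitz gradient, agreeing with $G$ on the subset, if all pairs satisfy

$$4r\left|P(x)-P(x')-\tfrac12\langle G(x)+G(x'),x-x'\rangle\right|+|G(x)-G(x')|^2\le r^2|x-x'|^2.\tag{15}$$

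**Theorem 5.3** (Unstable minimizer)**.** *Let all $M\ge2$ blocks have dimension $d_0$, and suppose*

$$r\sqrt M\,\max\left\{2^{-1/2},\;1-8e^{-(d_0-1)/100}\right\}>1.$$

*There is $J\in\mathcal F_r$ whose minimizer is a rest point for every $\lambda,\sigma>0$. For every $\eta>0$, the Jacobian of the exact, delay-free update at this point has a real eigenvalue greater than $1$.*

*Proof.* Let $g$ be one of the two 1-Lipschitz functions below, and let $0<\theta\le r/\sqrt M$. Consider a point whose only nonzero block is $x_m=y$. Prescribe $P=-\theta|y|^2/2$, with gradient $-\theta y$ in block $m$ and $-\theta g(y)e_1$ in every other block. At the origin, prescribe zero value and gradient.

For two points in the same block, the first term of Eq. (15) vanishes, and the second is at most $M\theta^2|y-y'|^2$. For different blocks, write $g=g(y)$ and $g'=g(y')$. The left side of Eq. (15) is then

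$$2r\theta|g'y_1-gy_1'|+\theta^2\left(|y-g'e_1|^2+|y'-ge_1|^2+(M-2)(g-g')^2\right).\tag{16}$$

*First choice.* Take $g(y)=y_1$ and $\theta=r/\sqrt{2M}$. Then (16) is at most $2M\theta^2(|y|^2+|y'|^2)$, as required.

*Second choice.* Let $g(y)$ be $y_1$ clipped to $[-|y|/6,|y|/6]$, and take $\theta=r/\sqrt M$. Then (16) is at most

$$\theta^2\left(\frac{\sqrt M}3+\frac{49}{36}+\frac{M-2}{18}\right)(|y|^2+|y'|^2)\le r^2(|y|^2+|y'|^2).$$

In both cases $P$ extends, and $J=\frac12|x|^2+P$ lies in $\mathcal F_r$ with minimizer $0$. At the origin, Eq. (1) is a centered Gaussian with covariance $\lambda I/(1+s-\theta)$. Hence $T(0)=0$. Differentiating Eq. (1) gives

$$\frac{\partial T_m}{\partial x_m}=\frac{sI}{1+s-\theta},\qquad\frac{\partial T_m}{\partial x_j}=-\frac{\operatorname{Cov}(Y,\nabla_jJ)}{\lambda}=\frac{\theta\nu\,e_1e_1^\top}{1+s-\theta}\quad(j\ne m),$$

where $\nu=\mathbb E[Z_1g(Z)]\le1$ and $Z\sim\mathcal N(0,I)$. The vector $(e_1,\dots,e_1)$ has eigenvalue $(s+(M-1)\theta\nu)/(1+s-\theta)$. If $M\theta\nu>1$, this exceeds $1$, and so does the corresponding eigenvalue of the update for every $\eta>0$.

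For the first choice, $\nu=1$. For the second, write $Z=(Z_1,Z')$. Clipping occurs only when $Z_1^2>|Z'|^2/35$, so

$$1-\nu\le\mathbb E\left[Z_1^2e^{\frac38(Z_1^2-|Z'|^2/35)}\right]=8\left(1+\tfrac3{140}\right)^{-(d_0-1)/2}\le8e^{-(d_0-1)/100}.$$

The hypothesis gives $M\theta\nu>1$ for one of the two choices. □

The aerial combat experiment of [1] has up to $M=6$ agents with $d_0=1440$. At these sizes, every objective with $\kappa\le2.379$ gives a contraction, while some objective with $\kappa=2.380$ has an unstable minimizer.

**5.4 Height of the Noise Floor.** Finally, we ask how costly a rest point can be when coupling is unrestricted.

**Theorem 5.4** (Cost at rest)**.** *For $J\in\mathcal F_r$, every rest point satisfies $J(x)-J(x^\star)\le\kappa\lambda d/2$. If $M=1$, it also satisfies $J(x)-J(x^\star)\le\lambda d$.*

*Conversely, let $M=2$, $\kappa\ge5$, $\lambda>0$, and let $d$ be divisible by $4$. There is $J\in\mathcal F_r$ with the following property. For every constant $\sigma^2\ge\lambda$ and $\eta\in(0,1]$, exact delay-free DMBD started at $x^\star$ converges to a point with*

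$$J(x)-J(x^\star)\ge c_0\,\kappa\lambda d,$$

*where $c_0>0$ is an absolute constant.*

*Proof.* At a rest point, $\mathbb EY=x_m$. Put $G=\nabla_mJ(Y,x_{-m})$. Integration by parts gives $\mathbb EG=0$ and $\mathbb E\langle G,Y-x_m\rangle\le\lambda d_m$. By Jensen's inequality and cocoercivity,

$$|\nabla_mJ(x)|^2\le\mathbb E|G-\nabla_mJ(x)|^2\le\beta\,\mathbb E\langle G-\nabla_mJ(x),Y-x_m\rangle\le\beta\lambda d_m.$$

Sum over $m$ and use $J(x)-J(x^\star)\le|\nabla J(x)|^2/(2a)$. For $M=1$, convexity gives $J(x)-J(x^\star)\le\mathbb EJ(Y)-J(x^\star)\le\mathbb E\langle G,Y-x^\star\rangle\le\lambda d$.

For the converse, rescale space so that $\lambda=1$. It suffices to treat $d=4$, since Eq. (1) factorizes over a sum of independent copies. Let $x_m=(p_m,q_m)\in\mathbb R^2$ and $u=p_1-p_2$, and define

$$J=\frac a2|x|^2+\frac14(u^2+q_1^2+q_2^2)+\frac1{24}\tanh(u)(\cos q_1-\cos q_2).$$

In the variables $(u,q_1,q_2)$, the last term has Hessian norm at most $1/6$. Hence $aI\preceq\nabla^2J\preceq(a+4/3)I$. Since $a=2/(\kappa+1)\le1/3$, we have $J\in\mathcal F_r$, with minimizer $0$.

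By symmetry, the iterates keep $q_1=q_2=0$ and $p_1=p_2=z$. Each agent's sampled displacement $(y_1,y_2)$ has density proportional to

$$\exp\left(-\frac B2(y_1^2+y_2^2)-gy_1+\frac1{24}\tanh(y_1)(1-\cos y_2)\right),$$

where $g=az$ and $B=a+\frac12+s\in[\frac12,2]$. Let $\Phi(g,B)$ be the mean of $y_1$.

Comparing $y_1$ with $-y_1$ shows that $\Phi(0,B)>0$. Also, $\partial_g\Phi=-\operatorname{Var}y_1\in(-1/a,0)$, and $\Phi\to-\infty$ as $g\to\infty$. So $\Phi(\cdot,B)$ has a unique zero $g_B$. By compactness, $g_B$ is bounded below by an absolute positive constant.

The map $z\mapsto z+\eta\Phi(az,B)$ is increasing, so its iterates rise from $0$ to $g_B/a$. The cost there is at least $az^2=g_B^2/a\ge g_B^2\kappa/2$. □

**5.5 Theory Limitations.** The threshold $\kappa_M$ is sharp when block sizes are unrestricted. For small blocks, Theorems 3.3 and 5.3 leave a factor of at most $\sqrt2$ in $r$ between contraction and instability. We do not treat $\kappa=\kappa_M$ or noise levels that tend to zero. The objectives are worst-case constructions, and we make no claim that the tasks in [1] behave like them.

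## 6 Conclusion

At positive noise and with unrestricted block sizes, strong convexity guarantees convergence of exact DMBD below the condition number $(\sqrt M+1)/(\sqrt M-1)$ and fails to guarantee it above. This threshold tends to $1$ as the team grows. Above it, freezing the peers lets one shared objective act as several private ones, and small steps, weak coupling and instant communication do not restore convergence. Under the assumptions of [1], the noise floor must therefore allow for persistent motion as well as bias.
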